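# Providing Secrecy with Cubic Shaping: A Short Proof of the He–Yener Rate for Untrusted Relays

Claude

*Autonomous unpublished manuscript*

*Abstract*—He and Yener showed that lattice codes support a secrecy rate that does not depend on the number of hops in a Gaussian line network with untrusted relays. In their model the gains and noise variances are one, the nodes are half duplex, and the relays follow the protocol and do not collude. We give a short, self-contained proof of this theorem. The shaping set is a cube, the code is a cyclic group, and each relay forwards the sum it has decoded. The cube costs about $0.255$ bit per dimension, and the carries in the sum of two signals leak about $0.721$ bit. The total is below the one bit lost in the original theorem, so no theory of good shaping lattices is needed. The argument yields strong secrecy at a slightly higher rate, and it also covers the Gaussian wiretap channel with a cooperative jammer that only the eavesdropper hears. We also give a direct proof of the underlying representation theorem, for every full-rank lattice with a convex fundamental region.

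## I. INTRODUCTION

Shannon [1] showed that adding a uniform key to a message, in a finite group, hides the message completely. Wyner [2] showed that a channel can provide secrecy without a shared key. Cooperative jamming combines the two ideas: a helper transmits a key, and the channel adds it to the message. A Gaussian channel, however, adds real numbers, and a real sum reveals more than a modulus sum.

He and Yener [3] bounded this excess for nested lattice codes by one bit per dimension. They derived the bound from a *representation theorem* [3, Theorem 1] and applied it to a wiretap channel with a jammer [3, Theorem 2]. Their final result [3, Theorem 4] is that a line of untrusted relays, each with power $\bar P$, supports every secrecy rate below

$$\tfrac12\left(C(2\bar P-\tfrac12)-1\right),\qquad C(x)=\tfrac12\log_2(1+x),\tag{1}$$

however long the line is. The proof uses the nested lattices of [4], [5], which must be good for both shaping and decoding. It also uses a schedule in which the relays generate and cancel jamming signals, two lemmas that compare equivocations, and an outer wiretap code over many blocks.

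Several works have revisited these steps. References [6], [7] give other forms of the one-bit bound, and [8] combines it with hashing to obtain strong secrecy. Reference [9] obtains strong secrecy on the line network from sampled Gaussian distributions, while keeping good nested lattices and the jamming protocol of [3]. For one relay and weak secrecy, [10] uses good lattices to reduce the loss to half a bit. The closest work in method is [11], which treats one relay with a linear code, a fixed constellation and hashing, and evaluates the rate for binary signaling.

In this work we ask how much of this is needed for (1). The key observation is that the loss of one bit leaves enough room to shape with a cube. This costs the classical shaping loss $\beta$, and the leakage becomes the conditional entropy $\gamma$ of a single carry bit, where

$$\beta=\tfrac12\log_2\frac{\pi e}{6},\qquad \gamma=\tfrac12\log_2 e .$$

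Since $\pi e^2<24$,

$$\kappa:=\beta+\gamma=\tfrac12\log_2\frac{\pi e^2}{6}\approx0.976<1 .\tag{2}$$

A second observation simplifies the network. If each relay forwards the sum it decodes, the symbols obey a triangular linear recursion. This one fact gives both decodability at the destination and masking at every relay.

Theorem 3 below proves (1) with $\kappa$ in place of $1$, and with strong secrecy. Theorem 2 does the same for [3, Theorem 2]. Beyond basic information inequalities, the proofs use only Bertrand's postulate and the Chernoff bound. The decoding and binning arguments are standard; we credit them where they occur and prove them in full. We do not treat the non-Gaussian variant [3, Theorem 3].

*Notation.* Logarithms are to base 2. The integer part $\lfloor x\rfloor$ and fractional part $\{x\}$ are taken coordinatewise, and a scalar added to a vector is added to each coordinate. *Exponentially small* means $O(2^{-cN})$ for some $c>0$, as the dimension $N$ grows with the other parameters fixed. We use the Chernoff bound in this form: for i.i.d. variables with a moment generating function finite near zero, the probability that their average exceeds the mean by a fixed amount decays exponentially in their number.

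## II. THE REPRESENTATION THEOREM AND THE CARRY

Let $\Lambda\subset\mathbb R^N$ be a lattice with basis $v_1,\dots,v_N$. Let $\mathcal V$ contain exactly one point of each coset of $\Lambda$, and write $x\bmod\Lambda$ for the point of $\mathcal V$ in the coset of $x$. As in [3, (1)], we require $\mathcal V+\mathcal V=2\mathcal V$, which holds whenever $\mathcal V$ is convex. The Voronoi region with lexicographic tie-breaking qualifies, since it is an intersection of open and closed half-spaces.

*Theorem 1:* Let $t_A,t_B\in\mathcal V$ and write $t_A+t_B=\sum_k s_kv_k$. Then $t_A+t_B$ is determined by $(t_A+t_B)\bmod\Lambda$ and the $N$ bits $\lfloor s_k\rfloor\bmod 2$. These bits can be read as one integer between $1$ and $2^N$.

*Proof:* The residue gives the fractional part of each $s_k$. With the parity of $\lfloor s_k\rfloor$, this gives $s_k/2$ modulo 1. Hence we know the coset of the midpoint $(t_A+t_B)/2$. The midpoint lies in $\mathcal V$, so its coset determines it. ∎

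*Remark 1:* This rests on the same fact as [3] and [7], namely that $2\mathcal V$ is a fundamental region of $2\Lambda$. Naming the bits explicitly removes the two partitions and the count of solutions in [3].

For $\Lambda=\mathbb Z^N$ and $\mathcal V=[0,1)^N$, the bits are the carries of the addition. They can be compressed.

*Lemma 1:* Let $x,x'$ be independent and uniform on $[0,1)^n$. Put $\rho=\{x+x'\}$ and $\tau=\lfloor x+x'\rfloor$, and fix $\eta>0$. There are lists $\mathcal L(r)\subset\{0,1\}^n$, each of size at most $2^{n(\gamma+\eta)}$, such that $\Pr(\tau\notin\mathcal L(\rho))$ decays exponentially in $n$.

*Proof:* The sum $x_k+x_k'$ has density $r$ at the point $r$ and density $1-r$ at the point $1+r$, for $0\le r<1$. So $\rho_k$ is uniform, $\Pr(\tau_k=0\mid\rho_k=r)=r$, and

$$H(\tau_k\mid\rho_k)=-2\int_0^1 r\log r\,dr=\gamma .$$

Let $\mathcal L(r)$ consist of the vectors whose conditional probability given $\rho=r$ is at least $2^{-n(\gamma+\eta)}$. There are at most $2^{n(\gamma+\eta)}$ of them. The variables $-\log p(\tau_k\mid\rho_k)$ are i.i.d. with mean $\gamma$, and $E[p(\tau_k\mid\rho_k)^{-1}]=2$. The Chernoff bound applies to their sum and gives the claim. ∎

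## III. WIRETAP CHANNEL WITH A COOPERATIVE JAMMER

Throughout, gains are one, noise samples are i.i.d. standard Gaussian, and power constraints apply to the expected average power. As in [3], the dithers are public; Remark 3 shows that they can be fixed in advance.

A rate is *achievable with strong secrecy* if a uniform message $W$ of at least that rate can be sent so that, as the length grows, the error probability tends to zero and $I(W;Y,\mathbf d)\to0$ for each eavesdropper. Here $Y$ is everything that eavesdropper receives and $\mathbf d$ is the collection of all dithers. This implies the secrecy condition of [3], which divides the leakage by the length.

### A. The Code

Fix $P,R>0$. By Bertrand's postulate there is a prime $q$ with $2^{NR}\le q\le2^{NR+1}$. Given $g\in\mathbb Z_q^N$, map each *symbol* $u\in\mathbb Z_q$ to

$$c(u)=ug/q \pmod{\mathbb Z^N}.$$

This map is additive. It defines a nested lattice code with coarse lattice $\mathbb Z^N$.

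A *phase* is $N$ channel uses. To send $u$ in a phase, a node takes a fresh dither $d$, uniform on $[0,1)^N$, and transmits

$$\sqrt{12P}\,(x-\tfrac12),\qquad x=\{c(u)+d\}.$$

The vector $x$ is uniform on the cube whatever $u$ is, so the power is $P$. A node that hears $j$ transmitters can shift and rescale its signal to

$$y=x_1+\dots+x_j+z,\qquad z\sim\mathcal N\!\left(0,\tfrac1{12P}I\right).$$

The next lemma combines the scaling of [4], [5] with the averaging argument of [12].

*Lemma 2:* Let $J\in\{1,2\}$ and $R<\frac12\log(\frac1J+P)-\beta$. For a suitable $g$, a node that hears $j\le J$ transmitters can decode the sum of their symbols with exponentially small error probability, uniformly over the symbols.

*Proof:* Put $\alpha=jP/(1+jP)$ and $\hat y=\alpha y+(1-\alpha)j/2$. The vector $\xi=\hat y-\sum_i x_i$ has i.i.d. coordinates with mean zero and variance

$$\sigma_j^2=\frac{(1-\alpha)^2j}{12}+\frac{\alpha^2}{12P}=\frac1{12(1/j+P)}\le\sigma_J^2 .$$

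Its law depends on neither $g$ nor the symbols. By the hypothesis on $R$, we can choose $\sigma>\sigma_J$ with $2^{2R}\,2\pi e\sigma^2<1$. Let $B$ be the ball of radius $\sigma\sqrt N$ about the origin.

If $u$ is the sum of the symbols, then $\hat y-\sum_i d_i\equiv c(u)+\xi\pmod{\mathbb Z^N}$. The decoder outputs the unique $v$ with $\hat y-\sum_i d_i-c(v)\in B+\mathbb Z^N$, or $0$ if there is no unique such $v$. It is correct unless

1) $\xi\notin B$, or
2) $c(v)\in B-\xi+\mathbb Z^N$ for some $v\ne0$.

The first event has exponentially small probability by the Chernoff bound.

For the second, draw $g$ uniformly. For $v\neq0$, the point $c(v)$ is then uniform on the $q^N$ points of $q^{-1}\mathbb Z^N$ modulo $\mathbb Z^N$. Let $B'$ be a ball of radius $(\sigma+1/q)\sqrt N$. A translate of $B$ contains at most $q^N\operatorname{vol}(B')$ points of $q^{-1}\mathbb Z^N$, because the cubes of side $1/q$ centered at these points are disjoint and lie in a translate of $B'$.

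A ball of radius $s\sqrt N$ about the origin has volume at most $(2\pi es^2)^{N/2}$, since the $\mathcal N(0,s^2I)$ density is at least $(2\pi es^2)^{-N/2}$ on it. A union bound over $v$ therefore bounds the probability of the second event by

$$q\operatorname{vol}(B')\le2^{NR+1}\left(2\pi e(\sigma+1/q)^2\right)^{N/2}.$$

This is exponentially small because $q\to\infty$. Choose $g$ so that the probabilities of the two events, summed over $j\le J$, do not exceed their average. ∎

### B. Binning

Fix integers $m,Q\ge1$ and $\eta>0$ with $QR\ge m(\gamma+2\eta)$. Let $M$ be the largest power of $q$ not exceeding $q^Q2^{-mN(\gamma+2\eta)}$. Then

$$\log M\ge(Q-1)NR-mN(\gamma+2\eta).\tag{3}$$

Let $U$ be uniform on $\mathbb Z_q^Q$. Let $G$ be a uniformly random partition of $\mathbb Z_q^Q$ into $M$ labeled bins of equal size, independent of $U$ and of all signals. The message is the label $W=G(U)$. For each fixed $G$, this is the same as drawing a uniform message and then choosing $U$ uniformly from its bin.

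The next lemma uses the collision argument of privacy amplification [13], which [8] applied to lattice sums.

*Lemma 3:* Suppose a node hears two transmitters in each of $m$ phases, and receives $Y$ in total. Suppose that $U$ and the transmitted symbols are jointly independent of the dithers and noise, and that the sequence $S$ of the $m$ symbol sums is independent of $U$. If $\tilde Y=Y$ outside an event of exponentially small probability, then $I(W;\tilde Y,\mathbf d\mid G)$ is exponentially small.

*Proof:* Let $D$ consist of $S$, the dithers and the noise. It is independent of $U$. Concatenate the cube vectors of the two transmitters into $x,x'\in[0,1)^{mN}$. These are independent and uniform, and $D$ determines $\rho=\{x+x'\}$ because $c$ is additive.

Let $T$ be the position of the carry vector in the list $\mathcal L(\rho)$ of Lemma 1, with $T=1$ if it is absent. Then $T$ takes at most $L=2^{mN(\gamma+\eta)}$ values. Outside an event of exponentially small probability $\delta$, the pair $(D,T)$ determines $x+x'$, and hence $\tilde Y$. If $F$ is the indicator of that event, the chain rule gives

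$$I(W;\tilde Y,\mathbf d\mid G)\le I(W;D,T\mid G)+H(F)+\delta\log M .\tag{4}$$

The last two terms are exponentially small, since $\log M=O(N)$.

For the first term, let $U'$ be a conditionally independent copy of $U$ given $(D,T)$, drawn independently of $G$. Since $p(u,t\mid D)\le p(u\mid D)=q^{-Q}$,

$$\Pr(U'=U)\le E\sum_t\max_u p(u,t\mid D)\le Lq^{-Q}.$$

Two distinct points share a bin with probability at most $1/M$. By Jensen's inequality,

$$H(W\mid D,T,G)\ge-\log\Pr\big(G(U')=G(U)\big)\ge-\log\left(\tfrac1M+Lq^{-Q}\right).$$

As $H(W\mid G)=\log M$, the first term of (4) is at most $\log(1+MLq^{-Q})\le\log(1+2^{-mN\eta})$. ∎

### C. The Secrecy Rate

In the model of [3, Section III], a source and a jammer each have power $P$. The destination hears the source alone, and the eavesdropper hears both.

*Theorem 2:* Every positive rate below $C(P)-\kappa$ is achievable with strong secrecy. In particular, $[C(P)-1]^+$ is achievable.

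*Proof:* Take $R<C(P)-\beta$ and $Q=m$. Over $m$ phases the source sends the entries of $U$, and the jammer sends independent uniform symbols. The destination recovers $U$ by Lemma 2 with $J=1$.

The sums at the eavesdropper are uniform given $U$, so Lemma 3 applies with $\tilde Y=Y$. Fix a partition $G$ whose leakage is at most the average. By (3), the rate is at least $(1-\frac1m)R-\gamma-2\eta$, which can be made arbitrarily close to $C(P)-\kappa$. ∎

## IV. MULTI-HOP LINE NETWORK WITH UNTRUSTED RELAYS

### A. System Model

Node $0$ is the source, nodes $1,\dots,K$ are relays, and node $K+1$ is the destination. A node cannot transmit and listen at once. When node $i$ listens, it receives

$$Y_i=X_{i-1}+X_{i+1}+Z_i,$$

where an absent or silent neighbor contributes zero. Every node has average power at most $\bar P$. The relays follow the protocol and do not collude, and the message must be secret from each of them. This is the model of [3, Section IV].

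### B. Signaling Scheme

We use the code of Section III with $P=2\bar P$ and $R<C(P-\frac12)-\beta$, so that Lemma 2 holds with $J=2$. There are $2m$ phases, with $m>K$. Node $i$ transmits a symbol in each phase $t\equiv i\pmod 2$ and listens in the others. Its average power is therefore $\bar P$.

*1) The Source Node:* It sends symbols $a(t)$. For the $Q=m-K$ even values of $t$ with $K<t\le2m-K$, these are the entries of $U$. For all other $t$, $a(t)=0$.

*2) The Relay Node:* It sends the sum it decoded in the previous phase. In phase 1 there is no such sum, and a transmitting relay sends $0$.

*3) The Destination:* It sends independent uniform symbols $b(t)$, which it generates privately and remembers. It also decodes the symbols of relay $K$.

### C. A Lower Bound to the Secrecy Rate

Consider first the *ideal network*, in which every relay forwards the correct sum. Let $u_i(t)$, for $t\equiv i\pmod2$, be the symbol of node $i$ there. Thus $u_0=a$ and $u_{K+1}=b$, and we set all symbols to zero for $t\le0$. For $1\le i\le K$ and $t\le2m+1$,

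$$u_i(t)=u_{i-1}(t-1)+u_{i+1}(t-1),\tag{5}$$

where $u_i(2m+1)$ denotes a sum that is heard but not forwarded.

*Lemma 4:* In the ideal network, the destination can compute $U$ from $b$ and the symbols of relay $K$. At each relay, the sequence of sums it hears is independent of $U$.

*Proof:* Let $\ell_i=K+1-i$ be the distance from relay $i$ to the destination. We claim that

$$u_i(t)=a(t-i)+b(t-\ell_i)+f_{i,t},\tag{6}$$

where $f_{i,t}$ is a fixed linear combination of the $a(s)$ with $s<t-i$ and the $b(s)$ with $s<t-\ell_i$. This follows from (5) by induction on $t$. The left neighbor supplies $a(t-i)$, the right neighbor supplies $b(t-\ell_i)$, and all their other terms are older.

By (6), $u_K(s+K)$ equals $a(s)$ plus terms in $b$ and in earlier values of $a$. The destination therefore recovers $a(s)$, for $s\le2m-K$, in increasing order of $s$.

The sums heard by relay $i$ are the $u_i(t)$ with $2\le t\le 2m+1$. If $t\le\ell_i$, then (6) involves only $a(s)$ with $s\le K$ and $b(s)$ with $s\le0$, so $u_i(t)=0$. If $t>\ell_i$, then $u_i(t)$ contains, with coefficient one, the uniform symbol $b(t-\ell_i)$, which occurs in none of this relay's earlier sums. So $u_i(t)$ is uniform given $U$ and those earlier sums. The law of the whole sequence thus does not depend on $U$. ∎

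*Theorem 3:* For every number $K\ge1$ of relays, every positive rate below

$$\tfrac12\left(C(2\bar P-\tfrac12)-\kappa\right)$$

is achievable with strong secrecy. By (2), this includes the rate (1) whenever it is positive.

*Proof:* Run the real and ideal networks with the same $U$, $b$, dithers and noise. In the ideal network, the symbols depend only on $U$ and $b$. By Lemma 2 and a union bound, the decoder is correct in all $(K+1)m$ receptions at the relays and destination of that network, except with exponentially small probability. When it is correct in all of them, the two networks coincide, by induction on the phase.

By Lemma 4, the destination then recovers $U$, and hence $W$.

Again by Lemma 4, each relay satisfies the hypotheses of Lemma 3, with $Y$ its ideal signal and $\tilde Y$ its real signal $Y_i$. Hence $\sum_{i=1}^K I(W;Y_i,\mathbf d\mid G)$ is exponentially small. Fix a partition $G$ for which this sum is at most its average. A relay's own transmissions are functions of $(Y_i,\mathbf d)$, so they reveal nothing further.

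Finally, (3) with $Q=m-K$ gives the rate

$$\frac{\log M}{2mN}\ge\frac12\left(\Big(1-\frac{K+1}m\Big)R-\gamma-2\eta\right).$$

Choose $R$ close to $C(2\bar P-\frac12)-\beta$, $\eta$ small and $m$ large, so that the right side exceeds the desired rate. Its positivity ensures the condition $QR\ge m(\gamma+2\eta)$ of Section III-B. Then let $N\to\infty$. ∎

*Remark 2:* The exact carry entropy matters. A Gaussian entropy bound, as in [6, Lemma 1], would replace $\gamma$ by $\frac12\log(\pi e/3)$. The total loss would then be about $1.009$ bits, which is not enough for (1).

*Remark 3:* No common randomness is needed. Each node's energy is a sum of $mN$ bounded i.i.d. terms. By Chebyshev's inequality, with probability tending to one, its conditional mean given $\mathbf d$ is at most $1+\eta$ times its mean. By Markov's inequality, with probability at least $1/2$, the conditional error probability plus the conditional leakages is at most twice its mean. For large $N$, some value of $\mathbf d$ meets all these conditions. Fix it, having first reduced $P$ by the factor $1+\eta$. The resulting rate loss vanishes as $\eta\to0$.

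## V. CONCLUSION

The secrecy rate of He and Yener for the line network follows from a cyclic code in a cube and a relay rule with no memory beyond one phase. Cubic shaping and the carry together cost less than one bit, and a triangular recursion accounts for any number of hops. The resulting scheme achieves strong secrecy from each relay at a slightly higher rate than (1). We make no claim that this rate is optimal.
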